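# The Number of Integer Variables Needed to Model Concave Functions in Mixed Integer Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for mixed integer concave minimization often replace the concave function by a mixed integer convex relaxation. We determine how many integer variables such a relaxation must have when its size is otherwise unrestricted. For every concave function, dimension and tolerance, the minimum is exactly $\lceil\log_2N\rceil$, where $N$ is the least number of convex cells on which the function is affine to within the tolerance. The lower bound allows unbounded general integer variables and arbitrary convex constraints, and binary variables attain it. With $m$ concave constraints, general integer variables can help. We show that $p$ of them can always be replaced by $p(\log_2m+O(\log\log m))$ binary variables, and that the leading factor $\log_2m$ is best possible. The proof extends Doignon's theorem from one convex set without integer points to several. For Lipschitz concave functions on an $n$-dimensional cube, we also give a compact formulation whose number of binary variables is within $2.55n$ of the worst-case minimum. The results are applied to the objective functions of the concave knapsack and production-transportation problems.

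## 1. Introduction

Economies of scale lead to concave costs in knapsack problems (Moré and Vavasis, 1990; Sun et al., 2005), production-transportation problems (Kuno and Utsunomiya, 2000), and network design (Magnanti and Stratila, 2012). A general way to solve such problems is to express the concavity through integer variables and call a mixed integer convex solver. Sinha et al. (2022) do so for an arbitrary concave function. They describe its inner approximation by a lower level linear program and linearize the optimality conditions, at the price of one binary variable per sample point. They also illustrate the method on a concave constraint. All of the non-convexity ends up in the integer variables, which raises the question of how many of them a general purpose method must introduce.

The known upper bounds come from disjunctions. A choice among $N$ pieces can be encoded with $\lceil\log_2N\rceil$ binary variables (Ibaraki, 1976; Vielma and Nemhauser, 2011). Huchette and Vielma (2023) obtain the same count for univariate functions with general integer variables. For the square function, Beach et al. (2022) make the number of constraints logarithmic as well, using a construction of Yarotsky (2017). However, one general integer variable can index arbitrarily many pieces. A compact set with a mixed integer convex formulation is a finite union of convex sets (Xu et al., 2026), but the number of these sets is not bounded in terms of the number of integer variables. Lower bounds on the number of pieces therefore do not automatically apply to formulations.

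The standard tool that does apply is the midpoint lemma of Lubin et al. (2022): if two feasible points have integer parts of equal parity, their midpoint is feasible. It settles exact representations of concave piecewise-linear functions, and gives the right order of growth for smooth strongly concave functions in fixed dimension. In general it can give no bound at all once a tolerance is allowed (Appendix A). Cevallos et al. (2018) prove lower bounds of another kind, for formulations of limited size that describe the convex hull of a combinatorial set.

In this paper, we prove two main results. Both count integer variables only, and allow any number of continuous variables and convex constraints.

1. For one concave function, we find the minimum exactly, on every instance (Theorem 2). General integer variables never save a single variable over binary ones.
2. For $m$ concave constraints, the largest factor by which general integer variables can reduce the count is $(1+o(1))\log_2m$ as $m\to\infty$ (Theorem 7). The upper bound on this factor is independent of the dimension, the tolerances and the number of integer variables.

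The first result has a short proof. The region that a relaxation of a concave function must avoid is convex, so the validity of the relaxation amounts to the infeasibility of a single mixed integer convex system. Such systems have certificates with $2^p$ half-spaces, where $p$ is the number of integer variables (Doignon, 1973; Baes et al., 2016; Basu et al., 2017). We turn the certificate into a piecewise-linear approximation. For $m$ constraints, overlaying the certificates gives $2^{pm}$ cells. Our main technical step reduces this to $(c\,m\log_2^4(2m))^p$ cells, for an absolute constant $c$ (Theorem 6).

Section 2 describes the formulations and proves these results, together with the compact formulation. Sections 3 and 4 treat the concave knapsack and production-transportation problems, and Section 5 concludes. Two appendices give examples with concavity in the objective and in the constraints.

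## 2. Formulation Description

The problems of interest have the form

$$\min_x\ f(x)+\phi(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i=1,\dots,I),\qquad x\in X. \tag{1}$$

Here $f$ and $g_i$ are convex, and $\phi$ is finite and concave on a convex set $D\subseteq\mathbb R^n$. The nonempty set $X\subseteq D$ may carry integrality restrictions. All logarithms are to base 2.

A *formulation* of a set $M\subseteq\mathbb R^d$ with $p$ integer variables is a convex set $C\subseteq\mathbb R^d\times\mathbb R^p$ such that

$$M=\{v:\ (v,z)\in C\text{ for some }z\in\mathbb Z^p\}. \tag{2}$$

It is *binary* if $C\subseteq\mathbb R^d\times[0,1]^p$. We do not require $C$ to be closed, bounded or rational. Auxiliary continuous variables are covered because projections of convex sets are convex. A coordinate of $v$ that is declared integer is copied into $z$ and counted in $p$.

A union of convex sets $Q_1,\dots,Q_N$ has the binary formulation

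$$C=\operatorname{conv}\bigcup_{k=1}^N\big(Q_k\times\{z^k\}\big), \tag{3}$$

where the $z^k$ are distinct points of $\{0,1\}^{\lceil\log N\rceil}$. This is valid because a vertex of the cube is not a convex combination of other vertices.

We describe the tolerance by a finite concave function $\psi\le\phi$ on $D$. An absolute tolerance $\epsilon$ corresponds to $\psi=\phi-\epsilon$. For $\phi\ge0$, a relative tolerance corresponds to $\psi=\phi/(1+\epsilon)$. A *model* of $\phi$ is a set $M\subseteq D\times\mathbb R$ such that

$$(x,\phi(x))\in M\ \text{ for all }x\in X,\qquad t\ge\psi(x)\ \text{ for all }(x,t)\in M. \tag{4}$$

Replacing $\phi(x)$ in (1) by a variable $t$ with $(x,t)\in M$ gives a lower bound whose error is within the tolerance.

A *piece* is a convex set $S\subseteq D$ on which $\psi\le a\le\phi$ for some affine function $a$. Let $N$ be the least number of pieces that cover $X$, and let $p^*$ be the least number of integer variables in a formulation of a model. Either may be infinite. When $X=D$ and $\psi=\phi-\epsilon$, we write $N(\phi,\epsilon)$ and $p^*(\phi,\epsilon)$.

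We use two classical facts.

* **Doignon's theorem** (Doignon, 1973). If finitely many convex sets in $\mathbb R^p$ have no common integer point, then some $2^p$ or fewer of them have none.
* **The sandwich theorem** (Rockafellar, 1970, Theorem 31.1). Let $h$ be finite and convex on a convex set $S$, and $\psi$ finite and concave on a convex set $S'$. If the relative interiors of $S$ and $S'$ meet and $\psi\le h$ on $S\cap S'$, then some affine $a$ satisfies $a\le h$ on $S$ and $a\ge\psi$ on $S'$.

Let $\Delta(p,m)$ be the least number with the following property. For any $m$ polytopes in $\mathbb R^p$ without integer points, $\mathbb Z^p$ can be partitioned into at most $\Delta(p,m)$ classes whose convex hulls miss all the polytopes.

Apply Doignon's theorem to the closed half-spaces that define one such polytope. The complements of at most $2^p$ of them cover $\mathbb Z^p$, and each complement misses the polytope. Taking common refinements gives

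$$\Delta(p,m)\le2^{pm}. \tag{5}$$

**Theorem 1.** *Let $M$ have a formulation with $p$ integer variables, and let $K_1,\dots,K_m$ be convex sets disjoint from $M$. Then $M$ is covered by at most $\Delta(p,m)$ convex sets, each disjoint from all the $K_i$.*

*Proof.* Let $C$ be the formulation, and put

$$L_i=\{z\in\mathbb R^p:\ (v,z)\in C\text{ for some }v\in K_i\}.$$

Each $L_i$ is convex, and it has no integer point because $K_i\cap M=\emptyset$. Call a coloring of a subset of $\mathbb Z^p$ *good* if the convex hull of each color class misses every $L_i$.

Let $Z\subseteq\mathbb Z^p$ be finite. For each $i$ and each subset of $Z$ whose convex hull meets $L_i$, choose one point of the intersection. The points chosen for $i$ span a polytope $P_i\subseteq L_i$, possibly empty. A partition of $\mathbb Z^p$ whose classes have convex hulls missing every $P_i$ restricts to a good coloring of $Z$. Thus every finite $Z$ has a good coloring with $\Delta(p,m)$ colors.

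By König's lemma, applied to an increasing sequence of boxes, $\mathbb Z^p$ has a coloring with $\Delta(p,m)$ colors all of whose finite restrictions are good. This coloring is good, since convex combinations are finite. For each color class $Z_k$, put

$$Q_k=\{v:\ (v,z)\in C\text{ for some }z\in\operatorname{conv}Z_k\}.$$

These sets are convex and cover $M$. A point of $Q_k\cap K_i$ would give a point of $(\operatorname{conv}Z_k)\cap L_i$, so there is none. ∎

**Theorem 2.** *For all $D$, $X$, $\phi$ and $\psi$ as above,*

$$p^*=\lceil\log N\rceil,$$

*and a binary formulation attains this value whenever it is finite.*

*Suppose further that $X=D$ is a full-dimensional polytope, that $\phi$ and $\psi$ are continuous, and that $N$ is finite. Then $N$ is the least number of affine functions whose minimum lies between $\psi$ and $\phi$, and a mixed binary linear formulation attains $p^*$.*

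*Proof.* Given $N$ pieces $S_k$ with affine functions $a_k$, the union of the convex sets $\{(x,t):x\in S_k,\ t\ge a_k(x)\}$ is a model. By (3), it has a formulation with $\lceil\log N\rceil$ binary variables.

Conversely, let a model $M$ have a formulation with $p$ integer variables. The set

$$K=\{(x,t):\ x\in D,\ t<\psi(x)\}$$

is convex and disjoint from $M$. By Theorem 1 and (5), $M$ is covered by at most $2^p$ convex sets $Q_k$ that miss $K$. The sets $X_k=\{x\in X:(x,\phi(x))\in Q_k\}$ cover $X$. For nonempty $X_k$, define on $S_k=\operatorname{conv}X_k$ the function

$$h_k(x)=\inf\{t:(x,t)\in Q_k\}.$$

It is convex and finite, with $h_k\ge\psi$ on $S_k$ and $h_k\le\phi$ on $X_k$. The sandwich theorem gives an affine $a_k$ with $\psi\le a_k\le h_k$ on $S_k$. The concave function $\phi-a_k$ is nonnegative on $X_k$, and hence on $S_k$. So $S_k$ is a piece, and $N\le2^p$.

Under the further assumptions, closures of pieces are pieces. Take a cover of $D$ by $N$ closed pieces. Those with empty interior are nowhere dense, so the others already cover $D$. For each of these, apply the sandwich theorem to $a_k$ on $S_k$ and $\psi$ on $D$. We obtain an affine $\tilde a_k$ with $\tilde a_k\ge\psi$ on $D$ and $\tilde a_k\le\phi$ on $S_k$. Hence $\psi\le\min_k\tilde a_k\le\phi$. Conversely, the regions of linearity of any such minimum are pieces.

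Finally, assign these functions to all the vectors $z^k\in\{0,1\}^{p^*}$, repeating a function if necessary. Let $B=\max_{k,l}\max_{x\in D}(\tilde a_k(x)-\tilde a_l(x))$, and impose

$$x\in D,\qquad z\in\{0,1\}^{p^*},\qquad t\ge\tilde a_k(x)-B\|z-z^k\|_1\quad\text{for all }k.$$

The norm is affine in $z$ on the unit cube. For $z=z^l$, the inequalities reduce to $t\ge\tilde a_l(x)$. ∎

### 2.1. A Compact Formulation

The linear formulation in Theorem 2 lists every piece. We next give one that avoids the list and is nearly optimal in the worst case. Let $X=D=[-1,1]^n$, and suppose that

$$|\phi(x)-\phi(x')|\le K\|x-x'\|_1\qquad\text{for all }x,x'\in D. \tag{6}$$

The value $\phi(x)$ is the least value at $x$ of an affine majorant $\alpha+K\beta^\top x$ with $\beta\in[-1,1]^n$. The only non-convex term is $\beta^\top x$. In the coordinates $x\pm\beta$ of Minty (1962), it is a difference of squares, and we treat the concave squares by the construction of Yarotsky (2017) and Beach et al. (2022).

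For $0<\epsilon\le nK$, let $L=\lceil\frac12\log(nK/\epsilon)\rceil$. With $j=1,\dots,n$ and $i=1,\dots,L$, consider

$$\begin{aligned}
&x,\beta\in[-1,1]^n,\qquad \alpha\ge\max_{y\in D}\big(\phi(y)-K\beta^\top y\big), &&\text{(7)}\\
&t\ge\alpha+K\sum_j\Big(\tfrac14(x_j+\beta_j)^2-s_j\Big), &&\text{(8)}\\
&s_j=1-\sum_i4^{1-i}\eta_{ji},\qquad \eta_{j0}=\tfrac14(x_j-\beta_j+2), &&\text{(9)}\\
&2|\eta_{j,i-1}-z_{ji}|\le\eta_{ji}\le\min\{2\eta_{j,i-1},\,2-2\eta_{j,i-1}\},\qquad z_{ji}\in\{0,1\}. &&\text{(10)}
\end{aligned}$$

There are $O(n(L+1))$ variables and linear constraints, one convex quadratic constraint, and one convex constraint involving $\phi$.

**Theorem 3.** *Under (6), the system (7)–(10) formulates a model of $\phi$ with tolerance $\epsilon$. It has $nL\le\frac n2\log(nK/\epsilon)+n$ binary variables. For $\phi(x)=-\frac K2\|x\|_2^2$, which satisfies (6),*

$$p^*(\phi,\epsilon)\ge\tfrac n2\log(nK/\epsilon)-1.55n.$$

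*Proof.* Constraint (10) can be satisfied exactly when $\eta_{ji}=\min\{2\eta_{j,i-1},2-2\eta_{j,i-1}\}$. In that case,

$$4\eta_{j,i-1}(1-\eta_{j,i-1})=\eta_{ji}+\eta_{ji}(1-\eta_{ji}).$$

Start from $1-\frac14(x_j-\beta_j)^2=4\eta_{j0}(1-\eta_{j0})$ and apply this identity $L$ times. We obtain

$$s_j-\tfrac14(x_j-\beta_j)^2=4^{1-L}\eta_{jL}(1-\eta_{jL})\in[0,4^{-L}].$$

The right-hand side of (8) therefore lies between $\alpha+K\beta^\top x-\epsilon$ and $\alpha+K\beta^\top x$. By (7), every feasible point has $t\ge\phi(x)-\epsilon$. At each $x\in D$, the function $\phi$ has a supergradient $K\beta\in[-K,K]^n$; at boundary points, take a limit from the interior. This $\beta$ makes $(x,\phi(x))$ feasible.

For the lower bound, let $S$ be a closed piece with affine function $a$, and let $\bar x$ maximize $\phi-a$ on $S$. By strong concavity, every $x\in S$ satisfies

$$0\le\phi(x)-a(x)\le\epsilon-\tfrac K2\|x-\bar x\|_2^2.$$

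Thus $S$ lies in a ball of radius $\sqrt{2\epsilon/K}$, whose volume is at most $(4\pi e\epsilon/(nK))^{n/2}$. Since $D$ has volume $2^n$, we get $N\ge(nK/(\pi e\epsilon))^{n/2}$. Apply Theorem 2 and $\frac12\log(\pi e)<1.55$. ∎

When $\phi$ is known only at $\tau$ sample points of $D$, restrict the maximum in (7) to these points. It then becomes $\tau$ linear constraints. The same proof shows that the graph of $\phi$ remains feasible, and that $t\ge\hat\phi(x)-\epsilon$ on the convex hull of the samples, where $\hat\phi$ is the inner approximation of Sinha et al. (2022). The number of binary variables is now independent of $\tau$.

### 2.2. Results for Concave Constraints

We now improve the exponential dependence on $m$ in (5). Throughout, $p\ge1$. Three further facts are needed.

* **The flatness theorem** (Reis and Rothvoss, 2023). There is an absolute constant $c_0$ such that the following holds with $\omega=\lceil c_0\,p\log^3(2p)\rceil$. If a nonempty polytope in $\mathbb R^d$, $1\le d\le p$, has no integer point, then some primitive integer linear form varies by at most $\omega$ on it. The lower-dimensional case follows from the full-dimensional one by a slight thickening.
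* **The centerpoint theorem** (Rado, 1946). For a finitely supported probability measure on $\mathbb R^p$, the convex hull of its support has a point such that every closed half-space containing that point has measure at least $1/(p+1)$.
* **The arrangement bound.** Points of $\mathbb R^d$ have at most $\sum_{s\le d}\binom ks\le\binom{k+d}d\le(k+1)^d$ patterns of membership in $k$ given half-spaces.

The first bound is effective when $m$ is large. Branching on flat directions is standard, and was used to build disjunctions by Dash et al. (2014) and Cevallos et al. (2018). Here we count the outcomes for all $m$ sets together.

**Theorem 4.** *Let $q$ be a positive integer, and let the polytopes $P_1,\dots,P_m\subseteq\mathbb R^p$ contain no point of $\frac1q\mathbb Z^p$. Then $\mathbb Z^p$ can be partitioned into at most*

$$\big(\lfloor\omega/q\rfloor+1\big)^p\binom{2m+p}p$$

*classes whose convex hulls miss every $P_i$.*

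*Proof.* Put $w=\lfloor\omega/q\rfloor+1$. A *flat* is an affine subspace spanned by integer points. If a flat $A$ meets $P_i$, then $\dim A\ge1$. Identify $A\cap\mathbb Z^p$ with $\mathbb Z^{\dim A}$, and apply the flatness theorem to the $q$-fold dilation of $P_i\cap A$. This gives an affine function $\ell_{A,i}$ on $A$ that maps $A\cap\mathbb Z^p$ onto $\mathbb Z$, and maps $P_i\cap A$ onto an interval $I_{A,i}$ containing at most $w$ integers. Fix one such function for each pair $(A,i)$.

Classify $z\in\mathbb Z^p$ as follows. Start with $A=\mathbb R^p$ and $i=1$, and continue until $i=m+1$.

1. If $A$ misses $P_i$, increase $i$.
2. If $A$ meets $P_i$ and $\ell_{A,i}(z)\notin I_{A,i}$, note whether the value lies below or above the interval, and increase $i$.
3. Otherwise, append $(i,\ell_{A,i}(z))$ to a list, replace $A$ by the level set of $\ell_{A,i}$ through $z$, and keep $i$.

Step 3 lowers the dimension of the flat by one, so the list has length at most $p$. Put two points in the same class if they have the same list and the same noted sides. The convex hull of a class lies in its final flat and on all its noted sides. Hence it misses every $P_i$.

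The indices in a list are nondecreasing, so there are at most $w^j\binom{m+j-1}j$ lists of length $j$. A list determines the final flat, of dimension $p-j$, and all the tests made in step 2. By the arrangement bound, at most $\binom{m+p-j}{p-j}$ classes share the list. The number of classes is therefore at most

$$w^p\sum_{j=0}^p\binom{m+j-1}j\binom{m+p-j}{p-j}=w^p\binom{2m+p}p.\qquad∎$$

The factor $\omega^p$ that arises for $q=1$ is too large when $m$ is much smaller than $p$. In that range, we first split $\mathbb Z^p$ into residue classes modulo $q$. This split is shared by all the polytopes, and we show that it reduces the cost of avoiding each of them from $2^p$ to $q^{O(p/q)}$ times a polynomial in $p$.

Let $\mu$ be a finitely supported probability measure on $\mathbb Z^p$. The *depth* of a point is the least measure of a closed half-space containing it. Doignon's theorem yields an integer point of depth at least $2^{-p}$ (Basu and Oertel, 2017). The next theorem finds much deeper points with a prescribed denominator. Like the midpoint lemma and the algorithm of Dadush et al. (2023), its proof combines averaging with congruences.

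**Theorem 5.** *Let $q\ge4$ be even. Every finitely supported probability measure on $\mathbb Z^p$ has a point of $\frac1q\mathbb Z^p$ of depth at least*

$$\theta=q^{-8p/q}\,(p+1)^{-3}\,\omega^{-2}.$$

*Proof.* For a positive integer $r$, let $\theta(r)$ be the infimum, over all such measures, of the largest depth of a point of $\frac1r\mathbb Z^p$.

*Large denominators.* We first show that

$$\theta(r)\ge(p+1)^{-3}\qquad\text{for }r>\omega. \tag{11}$$

Fix $\mu$. The points of depth at least $(p+1)^{-3}$ form a polytope $P$. It is the intersection of the convex hulls of those subsets of the support whose measure exceeds $1-(p+1)^{-3}$.

Suppose that $P$ misses $\frac1r\mathbb Z^p$. Theorem 4 with $m=1$ gives at most $\binom{p+2}2\le(p+1)^2$ classes whose convex hulls miss $P$. One class has measure at least $(p+1)^{-2}$. A centerpoint of $\mu$ conditioned on that class lies in its convex hull and has depth at least $(p+1)^{-3}$ for $\mu$. This contradiction proves (11).

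*Lowering the denominator.* Next we show that, for even $q$ and every positive integer $r$,

$$\theta(q)\ge\frac{\theta(r)}{q\,r^{2p/q}}. \tag{12}$$

Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$, and put

$$\pi_a=\max_{u\in\mathbb Z^p}\Pr[\xi_1+\dots+\xi_a\equiv u\pmod r].$$

Conditioning on the last summand, and counting residues, gives

$$1=\pi_0\ge\pi_1\ge\dots\ge\pi_q\ge r^{-p}.$$

Call $a\in\{1,\dots,q\}$ *bad* if $\pi_{a-1}/\pi_a>r^{2p/q}$. All $q$ ratios are at least 1 and their product is at most $r^p$, so fewer than $q/2$ indices are bad. The $q/2$ sets $\{a,q-a\}$ with $1\le a\le q/2$ are disjoint. We can therefore choose $a$ such that neither $a$ nor $q-a$ is bad.

Condition $(\xi_1,\dots,\xi_a)$ on its sum having a most likely residue $u$. For each $j\le a$ and each $x$,

$$\Pr[\xi_j=x\mid\xi_1+\dots+\xi_a\equiv u]\le\mu(x)\,\frac{\pi_{a-1}}{\pi_a}\le r^{2p/q}\mu(x).$$

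Do the same for an independent tuple of length $q-a$, and concatenate the two tuples. The result is a random tuple $(\zeta_1,\dots,\zeta_q)$ with two properties:

* the law of each $\zeta_j$ is at most $r^{2p/q}\mu$;
* $\zeta_1+\dots+\zeta_q=v+rW$, where $v\in\mathbb Z^p$ is fixed and $W$ is a random integer vector with finite support.

Choose $w\in\frac1r\mathbb Z^p$ of depth at least $\theta(r)$ for the law of $W$, and put

$$y=(v+rw)/q\in\tfrac1q\mathbb Z^p.$$

A closed half-space $H$ containing $y$ contains the average $(v+rW)/q$ with probability at least $\theta(r)$. Whenever it contains the average, it contains at least one $\zeta_j$. Hence

$$\theta(r)\le\sum_{j=1}^q\Pr[\zeta_j\in H]\le q\,r^{2p/q}\mu(H),$$

which proves (12).

*Iteration.* Put $q_0=q$ and $q_{j+1}=q_j^2$, and let $J$ be the first index with $q_J>\omega$. By (11) and (12),

$$\theta(q)\ge(p+1)^{-3}\prod_{j<J}q_j^{-1}\prod_{j<J}q_j^{-4p/q_j}.$$

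We have $\prod_{j<J}q_j=q_J/q_0\le\omega^2$. Successive terms of the sequence $(\log q_j)/q_j$ have ratio $2/q_j\le1/2$, so their sum is at most $2(\log q)/q$. These two estimates give the stated depth. ∎

**Theorem 6.** *There is an absolute constant $c$ such that, for all $p,m\ge1$,*

$$\Delta(p,m)\le\big(c\,m\log^4(2m)\big)^p.$$

*Proof.* By (5), we may assume that $m\ge2$. All implied constants below are absolute.

*Case 1: $p<m\log(2p)$.* Since $\log(2p)\le2\sqrt p$, we have $p<4m^2$, and so $\log(2p)\le3\log(2m)$. Theorem 4 with $q=1$ gives

$$\Delta(p,m)^{1/p}\le e\,\frac{\omega+1}p\,(2m+p)=O\big(m\log^4(2p)\big)=O\big(m\log^4(2m)\big).$$

*Case 2: $p\ge m\log(2p)$.* Let $q=2\lceil m\log m\rceil$, and let $\theta$ be as in Theorem 5. Consider a polytope $P$ that misses $\frac1q\mathbb Z^p$. We claim that $\mathbb Z^p$ is covered by at most

$$\kappa=\lceil p(p+1)/\theta\rceil$$

open half-spaces that miss $P$.

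By Doignon's theorem, $\frac1q\mathbb Z^p$ is covered by a family of at most $2^p$ such half-spaces. Integer points have at most $(2^p+1)^p\le2^{p(p+1)}$ patterns of membership in this family. Choose one integer representative of each pattern. It suffices to cover the representatives by members of the family.

Apply Theorem 5 to the uniform measure on the representatives not yet covered. The resulting point of $\frac1q\mathbb Z^p$ lies in some member of the family, and hence in a closed half-space contained in that member. So the member covers at least a fraction $\theta$ of the remaining representatives. After $\kappa$ such choices, at most $2^{p(p+1)}e^{-\theta\kappa}<1$ remain. This proves the claim.

Now let $P_1,\dots,P_m$ be polytopes without integer points. Consider a residue class $v+q\mathbb Z^p$. The map $z\mapsto(z-v)/q$ sends this class onto $\mathbb Z^p$, and sends each $P_i$ to a polytope missing $\frac1q\mathbb Z^p$. Apply the claim to each of these polytopes and take the common refinement. Summing over the residue classes gives $\Delta(p,m)\le q^p\kappa^m$, so

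$$\log\Delta(p,m)\le p\log q+\frac{8pm\log q}q+O(m\log(2p)).$$

Since $2m\log m\le q\le4m\log m$, we have $\log q\le4\log m$, and the middle term is at most $16p$. The last term is $O(p)$ in this case. Hence $\Delta(p,m)^{1/p}=O(m\log m)$. ∎

We can now compare general integer and binary variables. Let $\phi_1,\dots,\phi_m$ be finite concave functions on a convex set $D$, with tolerances $\epsilon_i\ge0$. Let $F$ be any set of points of $D$ that satisfy all the constraints $\phi_i(x)\le0$. A *relaxation* is a set $M$ with

$$F\subseteq M\subseteq\{x\in D:\ \phi_i(x)\le\epsilon_i,\ i=1,\dots,m\}.$$

A concave objective can be included as the constraint $\phi(x)-t\le0$.

**Theorem 7.** *There is an absolute constant $c'$ with the following property. If some relaxation has a formulation with $p$ integer variables, then some relaxation has a binary formulation with at most*

$$p\cdot\min\{m,\ \log m+4\log\log(2m)+c'\}$$

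*binary variables.*

*Whenever $p$ divides $m$, there is an instance with $m$ concave quadratic constraints for which $p$ integer variables suffice, while every binary formulation of a relaxation needs at least $p\log(1+m/p)$ binary variables.*

*Consequently, the largest ratio between the two minimum counts is $1$ for $m=1$, and $(1+o(1))\log m$ as $m\to\infty$.*

*Proof.* The case $p=0$ is immediate. The sets $K_i=\{x\in D:\phi_i(x)>\epsilon_i\}$ are convex and miss every relaxation. Intersect the convex sets given by Theorem 1 with $D$. Their union is a relaxation, and by (3) it has a formulation with at most $\lceil\log\Delta(p,m)\rceil$ binary variables. The upper bound follows from (5) and Theorem 6.

The instances are given in Appendix B. For $p=1$ they show that the ratio is at least $\log(m+1)$. ∎

## 3. Concave Knapsack Problem

The concave knapsack problem has been studied with continuous variables by Moré and Vavasis (1990), and with integer variables by Sun et al. (2005). Its multidimensional version is the first test problem of Sinha et al. (2022):

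$$\min_x\ \phi(x)=\sum_{j=1}^n\phi_j(x_j)\quad\text{subject to}\quad Ax\le b,\qquad l\le x\le u.$$

We consider models of $\phi$ on the box $D=[l,u]$, where $l_j<u_j$. Such a model can be used with any knapsack constraints.

The usual practice is to place breakpoints on each coordinate separately. The *gap* of a continuous concave function on an interval is the largest difference between the function and its chord. A closed interval is a piece for tolerance $\delta$ exactly when its gap is at most $\delta$. The next theorem shows that no formulation saves more than about three integer variables per item over a logarithmic encoding of the product of these intervals.

**Theorem 8.** *Let the $\phi_j$ be continuous and concave, let $\epsilon>0$, and put $N_j=N(\phi_j,\epsilon/n)$. Then*

$$\sum_j\log N_j-3n\ \le\ p^*(\phi,\epsilon)\ \le\ \Big\lceil\sum_j\log N_j\Big\rceil.$$

*Proof.* Products of pieces for the $\phi_j$ are pieces for $\phi$, which gives the upper bound.

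Put $\delta=\epsilon/n$. Starting from $l_j$, repeatedly take the longest interval with gap at most $\delta$. At least $N_j$ intervals are needed to reach $u_j$, and each interval that ends before $u_j$ has gap exactly $\delta$. We thus obtain $N_j$ breakpoints with gap exactly $\delta$ between consecutive ones. Their product is a grid of $\prod_jN_j$ points.

By Theorem 2, there are $N(\phi,\epsilon)$ affine functions $a\ge\phi-\epsilon$ on $D$ such that every grid point satisfies $a\le\phi$ for at least one of them. Fix such a function $a$. The function $a+\epsilon-\phi$ is separable and nonnegative, so it can be written as $\sum_jh_j(x_j)$ with every $h_j$ convex and nonnegative. A grid point with $a\le\phi$ has $\sum_jh_j(x_j)\le n\delta$.

On either side of a minimizer, $h_j$ is monotone. Between consecutive breakpoints on that side, it falls below its chord by $\delta$ somewhere, so it changes by at least $\delta$. Number the breakpoints on each side outwards from 0. The breakpoint numbered $i$ has $h_j\ge i\delta$.

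A grid point with $a\le\phi$ is therefore specified by $n$ sides and $n$ nonnegative integers with sum at most $n$. There are at most $2^n\binom{2n}n\le8^n$ such points. Hence $N(\phi,\epsilon)\ge8^{-n}\prod_jN_j$, and Theorem 2 completes the proof. ∎

In the integer knapsack problem, the variables $x_j$ are already integer, and one may ask how many further integer variables are needed. For exact models, the midpoint lemma suffices.

**Theorem 9.** *Let $l$ and $u$ be integer, let $X=D\cap\mathbb Z^n$, and let $\phi$ be strictly concave. The least number of integer variables, in addition to $x$, in a formulation of an exact model ($\psi=\phi$) is*

$$\Big\lceil\sum_j\log\Big\lceil\frac{u_j-l_j+1}2\Big\rceil\Big\rceil.$$

*Proof.* Let $R=\prod_j\lceil(u_j-l_j+1)/2\rceil$. There are $R$ points $x\in X$ with $x\equiv l\pmod2$. For each, choose values of the additional integer variables that make $(x,\phi(x))$ feasible. If two choices had equal parity, their midpoint would be feasible and would lie strictly below the graph of $\phi$. So at least $\log R$ additional variables are needed.

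Conversely, divide each integer range into blocks of at most two consecutive values, which gives $R$ product blocks. Apply (3) to the convex hulls of the graph of $\phi$ over these blocks, and require $x$ to be integer. An integer point in the convex hull of a block is a vertex of it, so the model is exact. ∎

For the ranges $1\le x_j\le5$ used by Sinha et al. (2022), this number is $\lceil n\log3\rceil$.

## 4. Production-Transportation Problem

In the production-transportation problem, $n$ sources produce quantities $y_i\in[0,k_i]$ at concave cost and ship them to destinations at linear cost. Kuno and Utsunomiya (2000) and Sinha et al. (2022) test their methods on the production cost

$$\phi(y)=\sum_{i=1}^n\gamma_i\sqrt{y_i},\qquad\gamma_i,k_i>0. \tag{13}$$

Nagai and Kuno (2005) study costs that are not separable. In both settings, we model the production cost on the whole range of production quantities.

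**Theorem 10.** *For the cost (13) and $\epsilon>0$, let $N_i$ be the least positive integer with*

$$2N_i(N_i+1)\,\epsilon\ge n\gamma_i\sqrt{k_i}.$$

*Then the bounds of Theorem 8 hold with these $N_i$. For a single source, $p^*(\phi,\epsilon)=\lceil\log N_1\rceil$.*

*Proof.* At $y=s^2$, the function $\gamma\sqrt y$ exceeds its chord over $[a^2,b^2]$ by $\gamma(s-a)(b-s)/(a+b)$. The gap is therefore $\gamma(b-a)^2/(4(a+b))$. It equals $\delta$ between consecutive breakpoints defined by

$$\sqrt y=2\delta j(j+1)/\gamma,\qquad j=0,1,2,\dots$$

The gap increases strictly when an interval is enlarged. By induction, $j$ pieces cannot cover an initial interval extending beyond the $j$-th breakpoint. With $\delta=\epsilon/n$, the least number of pieces for source $i$ is thus $N_i$. Apply Theorems 8 and 2. ∎

For example, modeling $20\sqrt y$ on $[0,200]$ with absolute tolerance $0.01$ takes 119 pieces. Seven binary variables suffice, and no formulation with six general integer variables exists.

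For costs that are not separable, the count is governed by the rank of the Hessian. Recall that a semialgebraic function on a full-dimensional polytope is twice continuously differentiable on an open dense semialgebraic subset $U$.

We use the Yomdin–Gromov lemma (see Burguet, 2008). It states that a bounded semialgebraic set of dimension $r\ge1$ is the union of the images of finitely many maps on $(0,1)^r$ with bounded first and second derivatives.

**Theorem 11.** *Let $\phi$ be concave, Lipschitz and semialgebraic on a full-dimensional polytope $D$, and let $r$ be the largest rank of its Hessian on $U$. As $\epsilon\to0$,*

$$p^*(\phi,\epsilon)=\tfrac r2\log(1/\epsilon)+O(1),$$

*where the implied constant depends on $\phi$ and $D$.*

*Proof.* By Theorem 2, it suffices to show that $N(\phi,\epsilon)=\Theta(\epsilon^{-r/2})$.

The tangent affine functions at points of $U$ have the coefficient set

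$$T=\{(\nabla\phi(x),\ \phi(x)-\nabla\phi(x)^\top x):\ x\in U\}.$$

This set is bounded and semialgebraic. The derivative of its defining map has the same rank as the Hessian, so $\dim T=r$. By continuity, $\phi$ is the pointwise minimum on $D$ of the affine functions with coefficients in the closure of $T$. If $r=0$, then $T$ is finite and we are done.

Otherwise, parametrize $T$ by the Yomdin–Gromov lemma. Each map extends to the closed cube with a Lipschitz derivative. Hence $\phi(x)=\min_k\min_{u\in[0,1]^r}a_{k,u}(x)$, where each $a_{k,u}$ is affine and its gradient in $u$ is Lipschitz, uniformly for $x\in D$.

Take a grid of mesh $h$ in $[0,1]^r$ whose coordinates include 0 and 1. Round a minimizing $u$ to the grid, leaving its boundary coordinates unchanged. The partial derivatives in the other coordinates vanish at the minimizer, so the value increases by $O(h^2)$. For a suitable $h=\Theta(\sqrt\epsilon)$, the minimum of the $O(\epsilon^{-r/2})$ grid functions lies between $\phi$ and $\phi+\epsilon$. Subtracting $\epsilon$ gives the upper bound.

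Near a point where the Hessian has rank $r$, the function $\phi$ is strongly concave on some $r$-dimensional ball. A piece meets this ball in a set of diameter $O(\sqrt\epsilon)$, because every chord within a piece has gap at most $\epsilon$. Hence $\Omega(\epsilon^{-r/2})$ pieces are needed. ∎

## 5. Conclusions

We determined the least number of integer variables in a mixed integer convex model of a concave function. It is the rounded-up logarithm of the least number of affine pieces, so lower bounds for piecewise-linear approximation apply to all such formulations. For $m$ concave constraints, general integer variables reduce the count by a factor of at most $(1+o(1))\log m$, and this factor is attained. We also gave a compact formulation for Lipschitz functions on a cube that is nearly optimal in the worst case.

These results concern the number of integer variables and do not predict solver times. They also require the concave functions themselves to be modeled, so they do not cover formulations that exploit cancellation between $f$ and $\phi$. Two questions remain open. The ratio in Theorem 7 is sharp when maximized over $p$, but its upper and lower bounds differ by a logarithmic factor when $m$ is of the order of $p$. We also do not know for which functions the exact minimum in Theorem 2 can be attained by a formulation of small size.

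## Appendix A. An Example with Concavity in the Objective Function

Let $\phi(x)=\min_jx_j$ on $X=D=[0,1]^n$, with $\epsilon=1/2$. For any $x,x'\in D$, a coordinate at which $x$ is smallest shows that

$$\phi\Big(\frac{x+x'}2\Big)\le\frac{\phi(x)+1}2\le\frac{\phi(x)+\phi(x')}2+\epsilon.$$

The midpoint of any two points of the graph is thus within the tolerance, and the midpoint lemma gives no lower bound.

Now consider the $n$ points $\mathbf 1-e_j$, at which $\phi=0$. At the average of any three of them, $\phi=2/3>\epsilon$. A piece therefore contains at most two of these points, and $N\ge\lceil n/2\rceil$.

Conversely, pair the coordinates, pairing one with itself if $n$ is odd. The minimum of the functions $(x_i+x_j-1)/2$ over these pairs lies between $\phi-\epsilon$ and $\phi$. Hence $N=\lceil n/2\rceil$, and Theorem 2 gives

$$p^*(\phi,1/2)=\big\lceil\log\lceil n/2\rceil\big\rceil.$$

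## Appendix B. An Example with Concavity in the Constraints

Let $m=pk$ and $D=[0,k]^p$. Impose the concave constraints

$$(x_j-i+1)(i-x_j)\le0,\qquad i=1,\dots,k,\quad j=1,\dots,p,$$

with any tolerances smaller than $1/4$. The feasible set is $F=\{0,\dots,k\}^p$, which has a formulation with $p$ integer variables.

The segment between two distinct points of $F$ contains a point with some coordinate equal to $i-\frac12$, for an index $i\in\{1,\dots,k\}$. There, one constraint has value $1/4$, so the point belongs to no relaxation. Fixing the binary variables of a formulation leaves a convex set. Distinct points of $F$ therefore need distinct binary vectors, and at least

$$\log|F|=p\log(1+m/p)$$

binary variables are required.
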